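# Potentials and Ekeland perturbations of cyclically antimonotone vector bifunctions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A real bifunction is cyclically antimonotone exactly when it has a potential, and Ekeland variational principles for equilibrium problems rest on this fact. We determine what survives of it for vector bifunctions. Let $D\subset K$ be closed convex cones in a locally convex space, with $D$ generating and the order intervals of $K$ compact. We prove that all bifunctions that are cyclically antimonotone for $D$ have potentials for $K$ if and only if the identity map, from the order of $D$ to that of $K$, factors positively through a vector lattice. In finite dimensions this is a trace condition, and the potentials then come from finitely many fixed linear scalarizations. The cone over the unit ball of any $m$-dimensional normed space has to be widened by exactly the factor $m$. If $q$ is an order unit with $[-q,q]$ compact, we also show that the optimal coefficient of an Ekeland perturbation restoring a potential, for bifunctions with $f(x,x')+f(x',x)\le d(x,x')q$, is $(\Lambda-1)/2$, where $\Lambda$ is the projection constant of the order unit norm.

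**KEYWORDS**
Ekeland variational principle; vector equilibrium problem; cyclically antimonotone bifunction; potential; scalarization; projection constant

**AMS CLASSIFICATION**
58E30; 49J40; 46A40; 46B20

## 1. Introduction

Equilibrium problems [1] provide a common language for optimization, variational inequalities and games. The Ekeland variational principle was carried over to them by Oettli and Théra [2] under a triangle inequality, which Castellani and Giuli [3] later relaxed to cyclical antimonotonicity. The relaxation works because of a fact that goes back to Rockafellar [4]: a real bifunction $f$ has nonnegative sums along all cycles if and only if it has a *potential*, that is, a function $g$ with $g(x')-g(x)\le f(x,x')$.

For vector bifunctions this fact is the bottleneck of the theory. Miholca [5] and Zhang and Huang [6] obtained it for strongly minihedral cones, a class that leaves out the second-order and the semidefinite cones. For other cones, the existing results either assume a potential [7–9] or scalarize the problem [7,9]. Bao and Gutiérrez compare these hypotheses in [9, Theorem 4.3], and their principle with fully vectorial conclusions [9, Theorem 4.17] again assumes a potential. This leaves open how much of the scalar fact is true for a general cone.

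A short argument shows that strong minihedrality cannot be weakened if exact potentials are required (Proposition 3.1). Vector optimization has two standard remedies for such a failure: to enlarge the ordering cone, as in the theory of proper efficiency [10], or to add an Ekeland perturbation $\kappa\, d(\cdot,\cdot)q$ to the bifunction. Our purpose is to find out exactly when each remedy works.

The main results are Theorems 3.3, 3.4 and 4.1. For a generating cone and an enlargement with compact order intervals, the first remedy works if and only if the identity map factors positively through a vector lattice. In finite dimensions this means that linear scalarization is a complete method: if potentials exist for all cyclically antimonotone bifunctions, however they are constructed, then they can be assembled from the scalar potentials of one fixed finite family of functionals. For an order unit with compact order interval, the cost of the second remedy is given by a projection constant.

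The necessity proofs rely on a test bifunction on an abelian group, whose potentials can be averaged into a linear map. Linearization by averaging is due to Lindenstrauss [11]. It was applied to selectors of convex sets by Przesławski and Yost [12], and to the optimality of the Steiner point by Bubeck et al. [13]. The factorization condition itself is familiar in the theory of tensor products of cones, where it defines the entanglement-breaking maps [14,15]. To our knowledge, its necessity for the existence of potentials is new.

The paper is organized in three further sections. Section 2 fixes the notation and collects the tools. Section 3 deals with enlargements of the cone and with the vector form of Rockafellar's theorem. Section 4 deals with Ekeland perturbations, and ends with a variational principle that keeps its vectorial conclusions when no potential exists.

## 2. Preliminaries

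Throughout, $Y\neq\{0\}$ is a real locally convex Hausdorff space and $D\subset Y$ is a closed convex cone. For a convex cone $K\subset Y$ we write $a\le_K b$ if $b-a\in K$, and $[a,b]_K:=(a+K)\cap(b-K)$. The cone $K$ is *pointed* if $K\cap(-K)=\{0\}$, *generating* if $K-K=Y$, and *strongly minihedral* if every nonempty set that is bounded from above has a least upper bound.

Let $D^+$ be the cone of continuous linear functionals that are nonnegative on $D$. Each $y\in Y$ defines a function $Jy:D^+\to\mathbb R$ by $(Jy)(\lambda):=\lambda(y)$. Functions on $D^+$ are ordered pointwise. By the bipolar theorem,

$$a\le_D b\iff Ja\le Jb. \tag{1}$$

**Definition 2.1.** Let $X$ be a nonempty set and $f:X\times X\to Y$.

(i) $f$ is *cyclically antimonotone* if $\sum_{j=1}^n f(x_j,x_{j+1})\in D$ for all $n\ge1$ and all $x_1,\dots,x_{n+1}\in X$ with $x_{n+1}=x_1$.

(ii) Given a convex cone $K\subset Y$, a function $g:X\to Y$ is a *$K$-potential* of $f$ if $g(x')-g(x)\le_K f(x,x')$ for all $x,x'\in X$.

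Part (i) is the notion used in [5–7], and it always refers to the cone $D$. It is assertion (ii) of [9, Theorem 4.3], while the existence of a $D$-potential is assertion (i) there. We call $f$ *diagonal null* if $f(x,x)=0$ for all $x$.

The next lemma applies the construction of [3,4] to all linear scalarizations at once.

**Lemma 2.2.** *Let $f$ be cyclically antimonotone and $x_0\in X$. There are positively homogeneous functions $G(x):D^+\to\mathbb R$, $x\in X$, such that $-Jf(x,x_0)\le G(x)\le Jf(x_0,x)$ and*

$$G(x')-G(x)\le Jf(x,x'),\qquad\forall x,x'\in X. \tag{2}$$

**Proof.** Let $G(x)(\lambda)$ be the infimum of $\sum_{j=0}^{n-1}\lambda(f(x_j,x_{j+1}))$ over all $n\ge1$ and all paths $x_0,x_1,\dots,x_n=x$. The path with one step gives the upper bound. Closing a path with the step $(x,x_0)$ gives the lower bound. Prolonging a path with the step $(x,x')$ gives (2). □

When $D$ is generating, we denote by $Z$ the vector lattice of all positively homogeneous functions $z:D^+\to\mathbb R$ such that $|z|\le Jy$ for some $y\in Y$. Its positive cone is $Z_+$. If $y=d_1-d_2$ with $d_1,d_2\in D$, then $|Jy|\le J(d_1+d_2)$. Hence $Z$ contains $J(Y)$, and it also contains the functions $G(x)$ of Lemma 2.2.

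We shall use the following known results.

- (Markov–Kakutani) Commuting continuous affine self-maps of a nonempty compact convex subset of a locally convex Hausdorff space have a common fixed point.
- (Auerbach; Kadec–Snobar; see [16]) An $m$-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. It is the range of a projection of norm at most $\sqrt m$ in every normed space containing it.
- (Godefroy–Kalton [17]) If a quotient map of a Banach space onto a separable Banach space has a Lipschitz right inverse, then it has a bounded linear one.
- (Sobczyk [18]; Zippin [19]) An infinite-dimensional separable Banach space is complemented in every separable Banach space containing it if and only if it is isomorphic to $c_0$.
- (Dancs–Hegedüs–Medvegyev [20]) Let $(X,d)$ be complete and let $S:X\rightrightarrows X$ have closed values. Suppose that $x\in S(x)$ for all $x$, that $u\in S(x)$ implies $S(u)\subset S(x)$, and that $d(x_n,x_{n+1})\to0$ whenever $x_{n+1}\in S(x_n)$ for all $n$. Then each $S(x_0)$ contains a point $\bar x$ with $S(\bar x)=\{\bar x\}$.

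## 3. Potentials with respect to an enlarged ordering cone

We first settle the case in which the cone is not enlarged.

**Proposition 3.1.** *Every cyclically antimonotone bifunction has a $D$-potential if and only if $D$ is strongly minihedral.*

**Proof.** Sufficiency is [5, Theorem 4.4]: the infimum in the proof of Lemma 2.2 can be taken in $Y$.

Conversely, let $A\subset Y$ be nonempty and bounded from above, and let $B$ be the set of its upper bounds. On the disjoint union of $A$ and $B$, put $f=0$ within each part, and

$$f(a,b)=b,\qquad f(b,a)=-a\qquad(a\in A,\ b\in B).$$

A cycle crosses equally often in both directions, so $f$ is cyclically antimonotone. Let $g$ be a $D$-potential. Its increments within each part lie in $D\cap(-D)$. Hence, for fixed $a_0\in A$ and $b_0\in B$, the vector $y=g(b_0)-g(a_0)$ satisfies $a\le_D y\le_D b$ for all $a\in A$ and $b\in B$. Thus $y$ is a least upper bound of $A$. □

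**Remark 1.** Proposition 3.1 is a counterpart of the Bonnice–Silverman–To theorem on the vector Hahn–Banach property [21,22]. Its proof is not adequate for enlarged cones (see Remark 3), and much larger test bifunctions are needed.

Suppose that $D$ is generating. Let $I$ be a set of triples $i=(z_i,a_i,b_i)\in Z\times Y\times Y$ such that

$$Ja_i\le z_i\le Jb_i\quad\forall i\in I,\qquad\text{and the }z_i\text{ generate the additive group }Z. \tag{3}$$

Let $\mathbb Z_3$ be the cyclic group of order three and let $e_i$ be the unit vectors of $\mathbb Z_3^I$. Denote by $X_I$ the subgroup of $Z\times\mathbb Z_3^I$ generated by the elements $\xi_i:=(z_i,e_i)$, and by $\pi:X_I\to Z$ the first projection, which is onto.

Thanks to the second coordinate, the elements $\pm\xi_i$ are nonzero and pairwise distinct. Joining $x$ to $x+\xi_i$ for all $x$ and $i$, we therefore obtain a connected graph without loops or multiple edges. Its graph distance $d$ is a complete metric. Put

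$$f_I(x,x):=0,\qquad f_I(x,x+\xi_i):=b_i,\qquad f_I(x+\xi_i,x):=-a_i .$$

For each unordered pair of points at distance at least two, fix one shortest path between them. Define $f_I$ on that pair, in either direction, as the sum of its values along this path.

By (3), the inequality $\pi(x')-\pi(x)\le Jf_I(x,x')$ holds on edges, and hence for all $x,x'$. Summing it along a cycle and using (1), we see that $f_I$ is cyclically antimonotone.

**Lemma 3.2.** *Let $C_i\subset Y$, $i\in I$, be compact convex sets. Suppose that for each finite set $F\subset X_I$ there is $g:F\to Y$ with*

$$g(x+\xi_i)-g(x)\in C_i \tag{4}$$

*whenever $x,x+\xi_i\in F$. Then there is an additive map $P:Z\to Y$ such that $Pz_i\in C_i$ for all $i\in I$.*

**Proof.** For each $x\in X_I$ fix a path from $0$ to $x$, the trivial one if $x=0$. Let $Q_x$ be the sum, over the steps of this path, of $C_i$ for a step $+\xi_i$ and of $-C_i$ for a step $-\xi_i$. The sets $Q_x$ are nonempty, compact and convex, and $Q_0=\{0\}$.

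Let $\mathcal G$ be the set of all $g:X_I\to Y$ with $g(0)=0$ that satisfy (4) for all $x$ and $i$. It is the convex subset of the compact space $\prod_xQ_x$ cut out by the closed conditions (4).

We claim that $\mathcal G\ne\emptyset$. Finitely many of the conditions (4) involve only a finite set $F_0$ of points. Apply the hypothesis to a finite set containing the chosen paths from $0$ to the points of $F_0$, and subtract $g(0)$. Then $g(x)\in Q_x$ for $x\in F_0$. Assigning arbitrary values in $Q_x$ to the other points, we obtain an element of $\prod_xQ_x$ that fulfills the given conditions. The claim follows by compactness.

For $u\in X_I$ define $(T_ug)(x):=g(x+u)-g(u)$. These are continuous affine self-maps of $\mathcal G$, and $T_uT_v=T_{u+v}$. By the Markov–Kakutani theorem they have a common fixed point $g$. This means that $g$ is additive.

If $\pi(x)=0$, then $3x=0$, and so $g(x)=0$. Therefore $g=P\circ\pi$ for an additive map $P:Z\to Y$, and $Pz_i=g(\xi_i)\in C_i$. □

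We can now prove the central result.

**Theorem 3.3.** *Let $D$ be generating and let $K\supset D$ be a closed convex cone whose order intervals are compact. The following assertions are equivalent.*

(i) *Every cyclically antimonotone bifunction has a $K$-potential.*

(ii) *Every diagonal null cyclically antimonotone bifunction on a finite set has a $K$-potential.*

(iii) *There is a linear map $P:Z\to Y$ with $P(Z_+)\subset K$ and $PJ=\mathrm{id}_Y$.*

(iv) *There are a vector lattice $L$ and linear maps $R:Y\to L$ and $Q:L\to Y$ with $R(D)\subset L_+$, $Q(L_+)\subset K$ and $QR=\mathrm{id}_Y$.*

**Proof.** The implications (i) ⇒ (ii) and (iii) ⇒ (iv) are trivial. If (iii) holds, then (2) shows that $P\circ G$ is a $K$-potential of $f$, which gives (i).

(iv) ⇒ (ii). Fix $x_0$ in the finite set $X$. Let $h(x)\in L$ be the infimum of the sums of $R\circ f$ along the finitely many paths from $x_0$ to $x$ without repeated points, with $h(x_0)=0$. Deleting a cycle from a path does not increase its sum. Hence $h(x')\le h(x)+Rf(x,x')$, and $Q\circ h$ is a $K$-potential.

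(ii) ⇒ (iii). The subspace $K\cap(-K)=[0,0]_K$ is compact, so $K$ is pointed. Let $I$ consist of all triples $(z,a,b)\in Z\times Y\times Y$ with $Ja\le z\le Jb$. Then (3) holds. By (ii), the restriction of $f_I$ to any finite set has a $K$-potential, and such a potential satisfies (4) with $C_i=[a_i,b_i]_K$. Lemma 3.2 provides an additive map $P:Z\to Y$ such that

$$Ja\le z\le Jb\ \Longrightarrow\ a\le_K Pz\le_K b .$$

The choice $a=b=y$ gives $PJy=y$, and the choice $a=0$ gives $P(Z_+)\subset K$.

Being additive, $P$ is linear over the rationals. If $z\in Z_+$, $t\in\mathbb R$, and $r,r'$ are rational numbers with $r\le t\le r'$, then

$$rPz\le_KP(tz)\le_Kr'Pz .$$

Since $K$ is closed and pointed, $P(tz)=tPz$. As $Z=Z_+-Z_+$, the map $P$ is linear. □

**Remark 2.** The topology of $Y$ may be a weak or a weak* topology. Thus the compactness hypothesis covers all closed pointed cones in finite dimensions, all closed normal cones in reflexive Banach spaces, and all weak*-closed normal cones in dual Banach spaces. In the last case $D$ must be weak*-closed too.

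In finite dimensions the criterion can be checked by a trace computation, and it also decides the vector form of Rockafellar's theorem. A set $\Gamma\subset\mathbb R^n\times\mathcal L(\mathbb R^n,Y)$ is *cyclically monotone* if

$$\sum_{j=1}^pA_j(x_{j+1}-x_j)\le_D0$$

whenever $(x_j,A_j)\in\Gamma$ and $x_{p+1}=x_1$. A map is *$K$-convex* if it satisfies the convexity inequality for $\le_K$.

**Theorem 3.4.** *Suppose that $\dim Y=N<\infty$, that $D$ has nonempty interior, and that $K\supset D$ is a closed pointed convex cone. Fix $n\ge3$. Each of the following assertions is equivalent to (i)–(iv).*

(v) *There are $\lambda_1,\dots,\lambda_r\in D^+$ and $k_1,\dots,k_r\in K$, with $r\le N^2$, such that $y=\sum_{j=1}^r\lambda_j(y)k_j$ for all $y\in Y$.*

(vi) *Every linear map $S:Y\to Y$ with $S(K)\subset D$ has nonnegative trace.*

(vii) *For each finite cyclically monotone set $\Gamma\subset\mathbb R^n\times\mathcal L(\mathbb R^n,Y)$ there is a $K$-convex map $g:\mathbb R^n\to Y$ with $A(u-x)\le_Kg(u)-g(x)$ for all $(x,A)\in\Gamma$ and $u\in\mathbb R^n$.*

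*In this case, if $g_j$ is any scalar potential of $\lambda_j\circ f$, then $\sum_jg_j(\cdot)k_j$ is a $K$-potential of $f$.*

**Proof.** Fix a norm on $Y$, a point $q\in\operatorname{int}D$, and a functional $\ell$ that is strictly positive on $K\setminus\{0\}$. Write $\lambda\otimes k$ for the map $y\mapsto\lambda(y)k$. Let $\mathcal C$ be the convex cone generated by these maps for $\lambda\in D^+$ and $k\in K$.

The generators with $\lambda(q)=\ell(k)=1$ form a compact subset of the hyperplane $\{U:\ell(Uq)=1\}$. Their convex hull is a compact base of $\mathcal C$, so $\mathcal C$ is closed. By Carathéodory's theorem, (v) means that $\mathrm{id}_Y\in\mathcal C$.

(v) ⇔ (vi). We have $\operatorname{tr}(S\circ(\lambda\otimes k))=\lambda(Sk)$. Hence the dual cone of $\mathcal C$ for the trace pairing is $\{S:S(K)\subset D\}$, and the bipolar theorem applies.

(iii) ⇒ (v). Let $\varepsilon>0$. Split the compact base $\{\lambda\in D^+:\lambda(q)=1\}$ of $D^+$ into finitely many nonempty sets $B_j$ of diameter at most $\varepsilon$, and pick $\lambda_j\in B_j$. Let $z_j\in Z_+$ be the positively homogeneous extension of the characteristic function of $B_j$. Then

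$$\Big|Jy-\sum_j\lambda_j(y)z_j\Big|\le\varepsilon\|y\|\,Jq .$$

Applying $P$ we obtain

$$y-\sum_j\lambda_j(y)Pz_j\in\varepsilon\|y\|\,[-q,q]_K .$$

Since $Pz_j\in K$ and $[-q,q]_K$ is bounded, $\mathrm{id}_Y$ lies in the closure of $\mathcal C$, which is $\mathcal C$.

(v) ⇒ (vii). For each $j$, the set $\{(x,\lambda_j\circ A):(x,A)\in\Gamma\}$ is cyclically monotone in the usual sense. By [4] it lies in the graph of the subdifferential of a proper convex function $h_j$. Replacing $h_j$ by the maximum of the corresponding finitely many supporting affine functions, we may assume that it is finite. The map $g=\sum_jh_j(\cdot)k_j$ is $K$-convex, and

$$g(u)-g(x)-A(u-x)=\sum_j\big[h_j(u)-h_j(x)-\lambda_j(A(u-x))\big]k_j\in K .$$

The same computation proves the last statement of the theorem.

(vii) ⇒ (ii). Let $f$ be diagonal null and cyclically antimonotone on $\{1,\dots,p\}$, where we may assume $p\ge2$. Put $x(t):=(t,t^2,t^3,0,\dots,0)\in\mathbb R^n$ and let $M>0$. For $i\ne j$ there is a linear map $A_{ij}:\mathbb R^n\to Y$ such that

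$$A_{ij}(x(t)-x(i))=M\big[t^4-i^4-(t-i)^2(t-j)^2\big]q-\frac{t-i}{j-i}f(i,j),\qquad\forall t\in\mathbb R,$$

because the right-hand side is a polynomial of degree at most three that vanishes at $t=i$. For $M$ large enough,

$$A_{ij}(x(l)-x(i))\le_DM(l^4-i^4)q-f(i,l),\qquad l=1,\dots,p. \tag{5}$$

Indeed, equality holds for $l\in\{i,j\}$. For the other values of $l$ we have $(l-i)^2(l-j)^2\ge1$, and $q\in\operatorname{int}D$.

Summing (5) along cycles shows that $\Gamma=\{(x(i),A_{ij}):i\neq j\}$ is cyclically monotone. Let $g$ be given by (vii). The equality case $l=j$ of (5) yields

$$M(j^4-i^4)q-f(i,j)\le_Kg(x(j))-g(x(i)).$$

Therefore $i\mapsto Mi^4q-g(x(i))$ is a $K$-potential of $f$. □

We next compute the exact enlargement for two basic families of cones. Given a normed space $V$ and $r\ge1$, consider the cone of Bishop–Phelps type

$$D_r:=\{(t,v)\in\mathbb R\times V:\|v\|\le rt\}.$$

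If $V$ is Euclidean, $D_1$ is the second-order cone.

**Corollary 3.5.** *Let $Y=\mathbb R\times V$ and $D=D_1$.*

(a) *If $1\le\dim V=m<\infty$, then every cyclically antimonotone bifunction has a $D_r$-potential if and only if $r\ge m$, whatever the norm of $V$.*

(b) *If $\dim V=\infty$, there is a continuous, diagonal null, cyclically antimonotone bifunction on a compact metric space that has no $D_r$-potential for any $r$.*

**Proof.** (a) The map $S(t,v)=(t,-v/r)$ sends $D_r$ into $D_1$ and has trace $1-m/r$. By (vi), the condition $r\ge m$ is necessary.

Conversely, let $(v_j)$ be an Auerbach basis with coordinate functionals $(v_j^*)$. Then

$$(t,v)=\sum_{j=1}^m\sum_{\epsilon=\pm1}\big(t+\epsilon v_j^*(v)\big)\,\frac{(1,\epsilon mv_j)}{2m},$$

which gives (v) for every $r\geq m$.

(b) For each integer $r\ge1$ take a subspace $V_r\subset V$ of finite dimension $m>r^2$, and a projection $\Pi$ onto it with $\|\Pi\|\le\sqrt m$. We have $r\sqrt m<m$. By (a) and Theorem 3.3, there is a diagonal null cyclically antimonotone bifunction $f_r$ on a finite set $X_r$, with values in $\mathbb R\times V_r$, that has no $D_{r\sqrt m}$-potential in that space. It has no $D_r$-potential in $Y$ either, since $\mathrm{id}_{\mathbb R}\times\Pi$ maps $D_r$ into $D_{r\sqrt m}$. After rescaling, $\|f_r\|\le1/r$.

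Glue the sets $X_r$ at one common point $o$. On their union $X$, extend the bifunctions $f_r$ by

$$f(x,x'):=f_r(x,o)+f_{r'}(o,x'),\qquad x\in X_r,\ x'\in X_{r'},\ r\ne r'.$$

Every cycle sum of $f$ is a sum of cycle sums of the $f_r$, so $f$ is cyclically antimonotone. Regard $X$ as the one-point compactification of the countable discrete set $X\setminus\{o\}$. It is metrizable, and $f$ is continuous because $\|f_r\|\le1/r$. A $D_r$-potential of $f$ would restrict to one of $f_r$. As the cones $D_r$ increase with $r$, the proof is complete. □

**Corollary 3.6.** *Let $Y$ be the space of real symmetric $n\times n$ matrices, $n\ge2$, let $D$ be the positive semidefinite cone, and let $E$ be the identity matrix. For $s\ge0$ put*

$$K_s:=\{A:A+s(\operatorname{tr}A)E\in D\}.$$

*Every cyclically antimonotone bifunction has a $K_s$-potential if and only if $s\ge1/2$.*

**Proof.** The map $\Phi_s(A):=A+s(\operatorname{tr}A)E$ is invertible, so $K_s$ is a closed pointed cone. Its elements have nonnegative trace, and hence $K_s$ increases with $s$, starting from $K_0=D$.

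The map

$$S(A):=(\operatorname{tr}\Phi_s(A))E-\Phi_s(A)=(1+s(n-1))(\operatorname{tr}A)E-A$$

sends $K_s$ into $D$. Its trace as an operator on $Y$ is $n(n-1)(s-\frac12)$, so $s\ge1/2$ is necessary.

Conversely, if $\sigma$ is the uniform probability on the unit sphere, then

$$\Phi_{1/2}(A)=\frac{n(n+2)}2\int(u^TAu)\,uu^T\,d\sigma(u).$$

Apply $\Phi_{1/2}^{-1}$ and note that $\Phi_{1/2}^{-1}(uu^T)\in K_{1/2}$. It follows that $\mathrm{id}_Y$ belongs to the closed cone $\mathcal C$ from the proof of Theorem 3.4. Thus (v) holds. □

**Remark 3.** 1. Computations of this kind for condition (v) are standard for entanglement-breaking maps (see [14,15]). What Theorem 3.4 adds is that no other construction of potentials, linear or not, achieves a better constant.

2. The factor $m$ cannot be detected by the bifunctions of Proposition 3.1 on finite sets. Let $A,B\subset\mathbb R\times V$ be finite and nonempty, with $a\le_{D_1}b$ for all $a\in A$ and $b\in B$. Choose $(s_0,u_0)\in A$ with largest first coordinate and $(t_0,v_0)\in B$ with least first coordinate. Let $(t,v)$ be their midpoint. For $(s,u)\in A$,

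$$\|v-u\|\le\|v-v_0\|+\|v_0-u\|\le\tfrac12(t_0-s_0)+(t_0-s)\le3(t-s).$$

The same argument applies to $B$. Hence $(t,v)$ lies between $A$ and $B$ for the cone $D_3$, in every dimension.

3. Using such vectors as the slopes of a piecewise affine map, we see that (vii) holds for $n=1$, $D=D_1$ and $K=D_3$. Hence Theorem 3.4 is false for $n=1$. We do not know whether it is true for $n=2$.

## 4. Ekeland perturbations of vector bifunctions

We now keep the cone and perturb the bifunction. Until Theorem 4.3, the cone $D$ is pointed and $q\in D$ is an order unit, that is, $[-q,q]_D$ is absorbing. This interval is the unit ball of the norm

$$\|y\|_q:=\inf\{t>0:-tq\le_Dy\le_Dtq\}.$$

Let $B:=\{\lambda\in D^+:\lambda(q)=1\}$. Restriction to $B$ identifies $Z$ with $\ell_\infty(B)$. Then $Jq=1$, and $J$ is an isometry by (1). Consequently,

$$\Lambda:=\inf\{\|P\|:\ P:\ell_\infty(B)\to Y\text{ linear},\ PJ=\mathrm{id}_Y\}\in[1,+\infty]$$

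is the absolute projection constant of $(Y,\|\cdot\|_q)$.

Positive multiples of a cyclically antimonotone bifunction are cyclically antimonotone, so $f$ has to be normalized relative to the metric. We use the condition

$$f(x,x')+f(x',x)\le_Dd(x,x')q,\qquad\forall x,x'\in X, \tag{6}$$

which does not change when a term $g(x')-g(x)$ is added to $f$.

**Theorem 4.1.** *Suppose that $[-q,q]_D$ is compact in the given topology of $Y$, and let $\kappa\ge0$. The following assertions are equivalent.*

(i) *For every complete metric space $(X,d)$ and every cyclically antimonotone $f:X\times X\to Y$ satisfying (6), the bifunction $f+\kappa\,d(\cdot,\cdot)q$ has a $D$-potential.*

(ii) *The same holds for every finite metric space.*

(iii) *There is a linear map $P:\ell_\infty(B)\to Y$ with $PJ=\mathrm{id}_Y$ and $\|P\|\le1+2\kappa$.*

*In particular, the infimum of the constants $\kappa$ satisfying (i) is $(\Lambda-1)/2$.*

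**Proof.** Obviously (i) implies (ii).

(iii) ⇒ (i). Let $G$ be as in Lemma 2.2. Given $x,x'\in X$, put

$$t:=d(x,x'),\qquad z:=Jf(x,x')-G(x')+G(x).$$

Applying (2) in both directions and using (6), we get $0\le z\le t$. Thus $\|z-t/2\|_\infty\le t/2$, and so

$$f(x,x')-PG(x')+PG(x)=Pz\ \ge_D\ \frac t2q-(1+2\kappa)\frac t2q=-\kappa tq. \tag{7}$$

Hence $P\circ G$ is the required potential.

(ii) ⇒ (iii). Let $I$ consist of the triples $(z,\,y-q/2,\,y+q/2)$ with $z\in\ell_\infty(B)$, $y\in Y$ and $\|z-Jy\|_\infty\le1/2$. Then (3) holds. For the graph distance $d$ of $X_I$ we have

$$f_I(x,x')+f_I(x',x)=d(x,x')q .$$

By (ii), the bifunction $f_I+\kappa\,d(\cdot,\cdot)q$ has a $D$-potential on each finite subset of $X_I$. This potential satisfies (4) with the compact convex sets $C_i=y+(\frac12+\kappa)[-q,q]_D$. Lemma 3.2 gives an additive map $P:\ell_\infty(B)\to Y$ such that

$$\|z-Jy\|_\infty\le\tfrac12\ \Longrightarrow\ \|Pz-y\|_q\le\tfrac12+\kappa .$$

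The case $y=0$ shows that $P$ is bounded on a ball. Therefore it is continuous and linear, and $\|P\|\le1+2\kappa$. Applying the implication to $nJy$ and $ny$ gives $n\|PJy-y\|_q\le\frac12+\kappa$ for all $n\in\mathbb N$. Hence $PJy=y$. □

**Remark 4.** 1. If $\dim Y=N$, the Kadec–Snobar theorem shows that $\kappa=(\sqrt N-1)/2$ is admissible for every closed pointed cone and every order unit.

2. For the second-order cone in $\mathbb R\times\mathbb R^m$ and $q=(1,0)$, the space $Y$ is isometric to the space of affine functions on the unit sphere of $\mathbb R^m$. By Rudin's averaging argument (see [16, Section III.B]), the orthogonal projection onto this space has minimal norm. Its kernel is $1+m\langle u,u'\rangle$, so $\Lambda=\int|1+mu_1|\,d\sigma(u)$. The optimal coefficient is therefore

$$\int\max\{mu_1-1,0\}\,d\sigma(u).$$

It equals $\sqrt3/\pi-1/3$ for $m=2$ and is asymptotic to $\sqrt{m/(2\pi)}$ as $m\to\infty$.

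On separable metric spaces, the existence of some finite coefficient can be characterized without any compactness assumption.

**Theorem 4.2.** *Suppose that $Y$ is a Banach space with the norm $\|\cdot\|_q$. The following assertions are equivalent.*

(i) *For every separable complete metric space $(X,d)$ and every cyclically antimonotone $f:X\times X\to Y$ satisfying (6), there is $\kappa\ge0$ such that $f+\kappa\,d(\cdot,\cdot)q$ has a $D$-potential.*

(ii) *$Y$ is complemented in every Banach space $W\supset Y$ such that $W/Y$ is separable.*

*In particular, if $Y$ is separable and infinite-dimensional, then (i) holds if and only if $Y$ is isomorphic to $c_0$.*

**Proof.** (ii) ⇒ (i). Let $W$ be the closed linear span of $J(Y)\cup G(X)$ in $\ell_\infty(B)$. The estimate $0\le z\le t$ in the previous proof shows that $G$ is Lipschitz modulo $J(Y)$. Hence $W/J(Y)$ is separable, and there is a bounded linear map $P:W\to Y$ with $PJ=\mathrm{id}_Y$. Then (7) holds with $\kappa=(\|P\|-1)/2$.

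(i) ⇒ (ii). Let $X:=W/Y$ and $d(x,x'):=4\|x-x'\|$. Choose an odd right inverse $\rho:X\to W$ of the quotient map with $\|\rho(x)\|\le2\|x\|$, and put

$$a(x,x'):=\rho(x')-\rho(x)-\rho(x'-x)\in Y .$$

We have $a(x',x)=-a(x,x')$. Along any cycle,

$$\Big\|\sum_ja(x_j,x_{j+1})\Big\|_q=\Big\|\sum_j\rho(x_{j+1}-x_j)\Big\|\le\frac12\sum_jd(x_j,x_{j+1}).$$

Thus $f:=a+\frac12d(\cdot,\cdot)q$ is cyclically antimonotone and satisfies (6).

Let $g$ be a $D$-potential of $f+\kappa\,d(\cdot,\cdot)q$. Using its defining inequality in both directions, we obtain

$$\|g(x')-g(x)-a(x,x')\|_q\le(\tfrac12+\kappa)\,d(x,x').$$

Since

$$(\rho-g)(x')-(\rho-g)(x)=\rho(x'-x)+a(x,x')-g(x')+g(x),$$

the map $\rho-g$ is a Lipschitz right inverse of the quotient map. By the Godefroy–Kalton theorem there is a bounded linear one, so $Y$ is complemented in $W$.

The last statement follows from the theorems of Sobczyk and Zippin. □

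These obstructions concern potentials with values in $Y$. We finish with a simple complement: the variational principle itself only needs the map $G$. Here $D$ is again an arbitrary closed convex cone.

**Theorem 4.3.** *Let $(X,d)$ be a complete metric space, let $q\in D$, and let $f:X\times X\to Y$ be cyclically antimonotone. Suppose that:*

(H1) *$\limsup_{u\to x}\lambda(f(u,x))\le0$ for all $x\in X$ and $\lambda\in D^+$;*

(H2) *there are $\lambda_0\in D^+$ and $\hat x\in X$ such that $\lambda_0(q)>0$ and $\lambda_0(f(\cdot,\hat x))$ is bounded from above.*

*Then for each $x_0\in X$ there is $\bar x\in X$ such that*

(a) $d(x_0,\bar x)q\le_Df(\bar x,x_0)$;

(b) $f(\bar x,x)+d(\bar x,x)q\not\le_D0$ *for all* $x\in X\setminus\{\bar x\}$.

**Proof.** Put $g_\lambda(x):=G(x)(\lambda)$. By (2), $g_\lambda(u)\ge g_\lambda(x)-\lambda(f(u,x))$. Hence each $g_\lambda$ is lower semicontinuous by (H1), and $g_{\lambda_0}$ is bounded from below by (H2).

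The sets

$$S(x):=\{u\in X:\ g_\lambda(u)+d(x,u)\lambda(q)\le g_\lambda(x)\ \ \forall\lambda\in D^+\}$$

are closed, contain $x$, and satisfy $S(u)\subset S(x)$ for $u\in S(x)$. If $x_{n+1}\in S(x_n)$ for all $n$, the inequality for $\lambda_0$ gives $\sum_nd(x_n,x_{n+1})<\infty$. The Dancs–Hegedüs–Medvegyev theorem yields $\bar x\in S(x_0)$ with $S(\bar x)=\{\bar x\}$.

For every $\lambda\in D^+$,

$$d(x_0,\bar x)\lambda(q)\le g_\lambda(x_0)-g_\lambda(\bar x)\le\lambda(f(\bar x,x_0)),$$

and (a) follows from (1). Finally, if $f(\bar x,x)+d(\bar x,x)q\le_D0$, then $x\in S(\bar x)$ by (2), so $x=\bar x$. This proves (b). □

**Remark 5.** Assertion (a) is the vector estimate obtained in [9, Theorem 4.17] from a potential. In [9, Theorem 4.12] the cyclic hypothesis is weaker than ours, but the estimate is scalarized. The semicontinuity and boundedness assumptions of these results differ from (H1) and (H2). With $q=(1,0)$, Theorem 4.3 applies to the bifunction of Corollary 3.5(b), which has no potential for any of the cones $D_r$.
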